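\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Cb}{\mathcal{C}^{\beta}}
\newcommand{\Qn}{\mathcal{Q}_n}
\newcommand{\Rn}{\mathfrak{R}_n}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title[Sharp rates for location-modulation mixtures]{Sharp rates of convergence for symmetric Gamma location-modulation mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

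\begin{document}

\begin{abstract}
We determine the posterior rate of convergence of symmetric Gamma location-modulation mixtures in Gaussian mean regression. For a $\beta$-H\"older function and covariates of box dimension $d_*$, the rate is $(\log n/n)^{\beta/(2\beta+d_*)}$, adaptively in $\beta$ and $d_*$. For the Gaussian mother function we prove a lower bound of the same order, logarithm included. We also show that the same prior is nearly minimax on every individual design, and that it adapts to ridge and spectral structure.
\end{abstract}

\maketitle

\section{Introduction}

A flexible way to put a prior on a regression function is to write it as
\begin{equation}\label{eq:mix}
 f(\cdot)=\int_{\mathcal X}K_z(\cdot)\,Q(dz),
\end{equation}
where $(K_z)_{z\in\mathcal X}$ is a family of kernels and $Q$ is a random signed measure \citep{ASS,DJVZ,WCT}. \citet{NB} took for $Q$ a symmetric Gamma process, and obtained their best rates for \emph{location-modulation} kernels, which are translates of a mother function multiplied by cosines. For a $\beta$-H\"older function on a $d$-dimensional cube and arbitrary fixed covariates, their Theorem~4 (we use the numbering of the arXiv version) states that the posterior contracts at the rate $\epsilon_n$ given by
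\begin{equation}\label{eq:NB}
 \epsilon_n^2=n^{-2\beta/(2\beta+d)}(\log n)^{2\beta(2d+1)/(2\beta+d)}.
\end{equation}
We know of no later improvement of \eqref{eq:NB} for this prior, and of no lower bound. The subsequent work of \citet{NR} gives upper bounds for location, location-scale and hybrid mixtures.

The bound \eqref{eq:NB} leaves two questions open. The first is how much of the logarithmic factor is due to the prior, the minimax rate on a regular design being $n^{-\beta/(2\beta+d)}$ \citep{Stone}. The second is whether the ambient dimension $d$ belongs in the rate at all. Several other priors are now known to adapt to the intrinsic dimension $d_*$ of the covariates, up to logarithms \citep{YD,CE,TWCD}. For example, Theorem~3.1 of \citet{TWCD} on rescaled Gaussian processes gives the squared rate $n^{-2\beta/(2\beta+d_*)}$ times a power of $\log n$ larger than $d+1$. Location-modulation kernels have a fixed width, so they cannot concentrate near a thin set, and it is not clear that they should have the same ability.

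Our first results answer both questions, without any change to the prior. We replace \eqref{eq:NB} by
\[
 \epsilon_n^2=(\log n/n)^{2\beta/(2\beta+d_*)}.
\]
The choice $d_*=d$ is always allowed, and divides the exponent of the logarithm by $2d+1$. When $d_*<d$ the gain is a power of $n$. For the Gaussian mother function we prove that this rate cannot be improved, for any $\beta$, any $d_*$ and any admissible base measure.

We then go beyond the notion of dimension. On every design, the squared rate is at most $\log n$ times the minimax risk \emph{of that design}, plus a nearly parametric term. Moreover, the posterior matches the polynomial bias-variance bounds of optimally tuned stationary Gaussian priors, with $n/\log n$ in place of $n$. All upper bounds rest on one approximation scheme, in which the frequencies are selected according to the covariates by the determinantal method of \citet{DLM}. The lower bound rests on a rank argument. Location-scale mixtures are not considered here.

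\section{Symmetric Gamma process mixtures}

\subsection{The mixing measure}
Fix $S>0$, and put $I:=[-S,S]^d$ and $\mathcal X:=\R^d\times[-2S,2S]^d\times[0,\pi/2]$. Points of $\mathcal X$ are written $z=(\xi,\mu,\phi)$. Let $\alpha,\eta>0$ and let $F$ be a probability measure on $\mathcal X$. The symmetric Gamma random measure with base measure $\alpha F$ and scale parameter $\eta$ is the difference of two independent Gamma random measures with these parameters. Equivalently \citep{Kingman}, $Q=\sum_ju_j\delta_{z_j}$, where the $(u_j,z_j)$ form a Poisson process with intensity
\[
 \Lambda(du\,dz):=\alpha|u|^{-1}\e^{-\eta|u|}\,du\,F(dz).
\]
In particular $\sum_j|u_j|<\infty$ almost surely.

\subsection{Location-modulation mixtures}
For a smooth mother function $g:\R^d\to\R$, let
\[
 K_z(x):=g(x-\mu)\cos\big(\xi\cdot(x-\mu)+\phi\big),\qquad x\in I.
\]
The prior on $f$ is the law of \eqref{eq:mix}. Only the values of $g$ on $[-3S,3S]^d$ are involved, so there is a constant $C$ such that
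\begin{equation}\label{eq:lip}
 \sup_I|K_z|\le C,\qquad \sup_I|K_z-K_{z'}|\le C(1+|\xi|)\,|z-z'|.
\end{equation}

\section{Rates of convergence}

\subsection{Notations}
\begin{itemize}
\item The covariates are $x_1,\dots,x_n\in I$, with repetitions allowed. We put $\|f\|_n^2:=n^{-1}\sum_i|f(x_i)|^2$, with inner product $\langle\cdot,\cdot\rangle_n$, and $\|f\|_\infty:=\sup_I|f|$. In matrix formulas a function $f$ stands for the vector $n^{-1/2}(f(x_i))_{i\le n}\in\mathbb C^n$, whose Euclidean norm is $\|f\|_n$, and $f^*$ is its conjugate transpose.
\item For $\xi\in\R^d$, we put $e_\xi(x):=\e^{\ii\xi\cdot x}$, so that $\|e_\xi\|_n=1$. The closed Euclidean ball is $B(x,r)$.
\item The H\"older norm $\|f\|_{\Cb}$ is the largest supremum norm on $I$ of the derivatives $D^kf$ with $|k|\le\lceil\beta\rceil-1$, plus the largest H\"older constant of exponent $\beta-\lceil\beta\rceil+1$ of those with $|k|=\lceil\beta\rceil-1$.
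\item Constants, including those implied by $\lesssim$, $\asymp$ and ``$n$ large'', may depend on the prior, on $d$, $S$, $\sigma_0$ and on the fixed parameters of the statement at hand. They depend neither on $n$ nor on the covariates, and they depend on $f_0$ only through those parameters.
\end{itemize}

\subsection{The model}
We observe $Y_i=f_0(x_i)+W_i$ for $i\le n$, where the $W_i$ are independent $\mathcal N(0,\sigma_0^2)$ variables. Under the prior $\Pi$ on $\theta=(f,\sigma)$, the function $f$ is a location-modulation mixture and $\sigma\sim P^\sigma$ is independent of $Q$. As in \citet{NB}, the loss is
\[
 \rho_n(\theta,\theta_0):=\|f-f_0\|_n+|\log\sigma-\log\sigma_0|.
\]
We say that \emph{the posterior contracts at rate $\epsilon_n$} if there is a constant $M$ such that, for $n$ large,
\begin{equation}\label{eq:rate}
 \E_{\theta_0}\Pi\big(\rho_n(\theta,\theta_0)>M\epsilon_n\mid Y\big)\le6\e^{-n\epsilon_n^2}.
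\end{equation}
In all our results $n\epsilon_n^2$ exceeds a power of $n$. Hence \eqref{eq:rate} and the Borel--Cantelli lemma also give almost sure convergence. The covariates and $f_0$ are allowed to change with $n$.

\subsection{Assumptions}
The following conditions are in force throughout.
\begin{itemize}
\item The function $g$ is infinitely differentiable, and for every $x\in I$ there is $\mu\in[-2S,2S]^d$ with $g(x-\mu)\ne0$.
\item There are $a_1,a_2,b_1>0$ such that, for all $z\in\mathcal X$ and $t\in(0,1)$,
\begin{equation}\label{eq:F}
 F(z':|z'-z|\le t)\ge b_1\Big(\frac t{1+|\xi|}\Big)^{a_1},\qquad\text{and}\qquad\int|\xi|^{a_2}\,dF<\infty.
\end{equation}
\item There are $a_3,b_3>0$ such that $P^\sigma([\sigma_0,\sigma_0(1+t)])\ge b_3t^{a_3}$ for all $t\in(0,1)$.
\end{itemize}
The conditions on $F$ and $P^\sigma$ are weaker than those of \citet[Section~5.4.2]{NB}: $F$ need not be a product, any positive moment suffices, and the tails of $P^\sigma$ are free. We ask for no positivity or decay of $g$, and for no bound on the growth of its derivatives. The non-vanishing condition is necessary, because otherwise all prior draws vanish at some fixed point of $I$. It holds as soon as $g$ is not identically zero on $I$, and in particular for every nonzero analytic $g$.

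\subsection{A general result}
Given $\epsilon_n$ and $H>0$, let $\Qn$ be the set of measures $Q=\sum_ju_j\delta_{z_j}$ such that
\begin{equation}\label{eq:sieve}
 \sum_{|u_j|>1/n}\log\big(n(1+|\xi_j|)\big)\le Hn\epsilon_n^2,\qquad
 \sum_{|u_j|\le1/n}|u_j|\le H\epsilon_n^2,\qquad\sup_j|u_j|\le n.
\end{equation}
The next theorem reduces upper bounds to approximation at the covariates, at a price of $\log n$ per kernel. It also bounds the number of kernels that the posterior uses, which we need for the lower bound. Its proof, in Section~\ref{sec:gen}, follows the prior mass and sieve method of \citet{GGV} and \citet{GV}, with a direct bound on the likelihood in place of tests.

\begin{theorem}\label{thm:gen}
Let $L\ge1$, $\gamma\in(0,1/2)$ and $n^{\gamma-1}\le\epsilon_n^2\le n^{-\gamma}$. Suppose that there is a finite mixture $f_n=\sum_{j=1}^Nc_jK_{z_j}$ with $|c_j|\le L$, $|\xi_j|\le n^L$ and
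\begin{equation}\label{eq:approx}
 \|f_n-f_0\|_n^2+\frac{N\log n}n\le L\epsilon_n^2.
\end{equation}
Then there are constants $M$ and $H$ such that, for $n$ large,
\[
 \E_{\theta_0}\Pi\big(\rho_n(\theta,\theta_0)>M\epsilon_n\text{ or }Q\notin\Qn\mid Y\big)\le6\e^{-n\epsilon_n^2}.
\]
\end{theorem}

\subsection{Results}
Our main result is the following pair of theorems. For $\beta>0$ and a real number $d_*\in(0,d]$, put
\[
 h_n:=(\log n/n)^{1/(2\beta+d_*)}.
\]

\begin{theorem}\label{thm:up}
Suppose that $\|f_0\|_{\Cb}\le L$ and that the covariates can be covered by at most $Lh_n^{-d_*}$ balls of radius $h_n$. Then the posterior contracts at rate
\[
 \epsilon_n=h_n^\beta=(\log n/n)^{\beta/(2\beta+d_*)}.
\]
In particular, it contracts at rate $(\log n/n)^{\beta/(2\beta+d)}$ for arbitrary covariates.
\end{theorem}

The covering condition concerns one scale only. It allows covariates lying within distance $O(h_n)$ of a compact submanifold, or of a self-similar set satisfying the open set condition, of dimension $d_*$.

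\begin{theorem}\label{thm:low}
Let $g(x)=\e^{-|x|^2/2}$. Put $s_n:=Sh_n^{1-d_*/d}$ and $m:=\lfloor n^{1/d}/2\rfloor$. Suppose that the covariates lie in $[-s_n,s_n]^d$ and include the grid $(s_n/m)\{-m,\dots,m-1\}^d$. Then the covering condition of Theorem~\ref{thm:up} holds for some $L$, and there are $\delta>0$ and functions $f_0=f_{0,n}$ with $\|f_0\|_{\Cb}\le1$ such that, with $\epsilon_n=h_n^\beta$ and $n$ large,
\[
 \E_{\theta_0}\Pi\big(\|f-f_0\|_n\le\delta\epsilon_n\mid Y\big)\le6\e^{-n\epsilon_n^2}.
\]
If $d_*=d$ and $\beta$ is not an integer, $f_0$ can be chosen independent of $n$.
\end{theorem}

For $d_*=d$ the grid is the usual regular design on $I$. On this design, Gaussian location-modulation mixtures therefore miss the minimax rate by exactly $(\log n)^{\beta/(2\beta+d)}$, whatever $\alpha$, $\eta$ and $F$ are. This loss belongs to the prior, since priors of other kinds can adapt without a logarithm \citep{GZ}. Our proof of the lower bound uses the Gaussian form of $g$ and the grid, and we make no claim for other mother functions or designs.

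We next compare the posterior with the best estimator for the covariates actually given. Let
\[
 \Rn(\beta,v):=\inf_{\hat f}\sup_{\|f_0\|_{\Cb}\le1}\E\|\hat f-f_0\|_n^2
\]
be the minimax risk on the design $x_1,\dots,x_n$, when the noise has known variance $v$.

\begin{theorem}\label{thm:design}
Let $\gamma\in(0,1)$, $\beta>0$ and $\|f_0\|_{\Cb}\le L$. For arbitrary covariates, the posterior contracts at the rate given by
\[
 \epsilon_n^2=\Rn(\beta,1)\log n+n^{\gamma-1}.
\]
If $\beta$ is not an integer, one may also take $\epsilon_n^2=\Rn(\beta,\log n)+n^{\gamma-1}$.
\end{theorem}

Since $\gamma$ is arbitrary, the last term matters only when the minimax risk is nearly parametric. By Theorem~\ref{thm:low}, no smaller power of $\log n$ works for all $\beta$. Proposition~\ref{pro:minimax} in the appendix expresses $\Rn$ in terms of the covariates. For instance, if all but $n'$ of them lie on a fixed curve of finite length, then $\Rn(\beta,1)\lesssim n^{-2\beta/(2\beta+1)}+n^{-1}(n')^{d/(2\beta+d)}$, wherever the others are.

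The posterior also benefits from structure in $f_0$. For a finite measure $\nu$ on $\R^d$ and $\lambda>0$, put $\Sigma_\nu:=\int e_\xi e_\xi^*\,\nu(d\xi)$ and
\[
 G_n(f,\nu,\lambda):=\lambda f^*(\Sigma_\nu+\lambda)^{-1}f+\lambda\tr\big[\Sigma_\nu(\Sigma_\nu+\lambda)^{-1}\big].
\]
When $\nu$ is symmetric, this is the usual bias-variance bound for the posterior mean under the stationary Gaussian prior with spectral measure $\nu$, at noise variance $n\lambda$.

\begin{theorem}\label{thm:stat}
Let $q\in(0,1)$ and $L\ge1$. Suppose that $f_0$ is a sum of at most $L$ real functions $f$, each with the following property: for every $\lambda\ge\log n/n$ there is a measure $\nu$ with
\[
 \int(1+|\xi|)^{1/L}\,\nu(d\xi)\le L,\qquad G_n(f,\nu,\lambda)\le L\lambda^q.
\]
Then the posterior contracts at the rate given by $\epsilon_n^2=(\log n/n)^q$.
\end{theorem}

The measure $\nu$ may be tuned with knowledge of $f$, of $\lambda$ and of the covariates, while the prior stays the same. We give two applications.

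\begin{corollary}\label{cor}
For a fixed $f_0$, the posterior contracts with $\epsilon_n^2=(\log n/n)^q$ in the following cases.
\begin{enumerate}
\item $f_0(x)=\sum_{k=1}^K\psi_k(U_kx)$, where $U_k$ is a $d_k\times d$ matrix and $\psi_k$ is $\beta_k$-H\"older on a centered cube containing $U_kI$. Here $q=\min_k2\beta_k/(2\beta_k+d_k)$.
\item $f_0=\int e_\xi\,\mathfrak m(d\xi)$ on $I$, where $\mathfrak m$ is a complex measure with $\int(1+|\xi|)^r\,d|\mathfrak m|<\infty$ for some $r>0$, and for every $h\in(0,1]$ the covariates can be covered by at most $Lh^{-d_*}$ balls of radius $h$. Here $q=(2r+d_*)/(2r+2d_*)$.
\end{enumerate}
\end{corollary}

The first case contains the additive, multi-index and projection pursuit models. The second is the spectral class of \citet{Barron}, and there $q>1/2$ in every dimension. For $d_*=d$, this exponent corresponds to the approximation rate of \citet{SX} for cosine networks.

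\section{Proof of Theorem \ref{thm:gen}}\label{sec:gen}

In this section we write $\tau:=n\epsilon_n^2$, so that $n^\gamma\le\tau\le n^{1-\gamma}$, and $n$ is large.

\subsection{Sieve construction}

\begin{lemma}\label{lem:sieve}
For every $A>0$ there is $H$ such that $\Pi(Q\notin\Qn)\le\e^{-A\tau}$.
\end{lemma}

\begin{proof}
Call $X_1$ and $X_2$ the two sums in \eqref{eq:sieve}, and let $t:=\min(a_2,\gamma/2)$. We have $\Lambda(|u|>1/n)\lesssim\log n$. The exponential formula for Poisson processes and \eqref{eq:F} give
\[
 \log\E\e^{tX_1}=\int_{|u|>1/n}\big(n^t(1+|\xi|)^t-1\big)\,d\Lambda\le Cn^{\gamma/2}\log n\le\tau.
\]
In the same way,
\[
 \log\E\e^{nX_2}\le2\alpha\int_0^{1/n}\frac{\e^{nu}-1}u\,du\le4\alpha.
\]
Finally $\Pi(\sup_j|u_j|>n)\le\Lambda(|u|>n)\lesssim\e^{-\eta n}$. By Markov's inequality,
\[
 \Pi(Q\notin\Qn)\le\e^{-(tH-1)\tau}+\e^{4\alpha-H\tau}+C\e^{-\eta n},
\]
and the lemma follows because $\tau\to\infty$ and $\tau=o(n)$.
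\end{proof}

\begin{lemma}\label{lem:net}
For every $H$ there is a set $\mathcal F_n$ of functions with $\log\#\mathcal F_n\lesssim\tau$, such that every mixture $f$ with $Q\in\Qn$ satisfies $\|f-\tilde f\|_\infty\lesssim\epsilon_n^2$ for some $\tilde f\in\mathcal F_n$. The constants depend on $H$.
\end{lemma}

\begin{proof}
Removing the jumps with $|u_j|\le1/n$ changes $f$ by $O(\epsilon_n^2)$. At most $H\tau/\log n\le n$ jumps remain. Attach to each of them the integer $k_j:=\lceil\log(n(1+|\xi_j|))\rceil$. These positive integers have sum at most $2H\tau$, so there are at most $2^{2H\tau}$ possible sequences $(k_j)$.

The pair $(u_j,z_j)$ lies in $\mathcal A_{k_j}$, where
\[
 \mathcal A_k:=\{(u,z):|u|\le n,\ n(1+|\xi|)\le\e^k\}\subset\R^{2d+2}.
\]
For $k\ge\log n$ this set has diameter $O(\e^k)$, so it contains an $\e^{-3k}$-net of at most $\e^{Ck}$ points. By \eqref{eq:lip}, the map $(u,z)\mapsto uK_z$ is $O(\e^k)$-Lipschitz on $\mathcal A_k$ for $\|\cdot\|_\infty$. Moving each pair to its net therefore changes $f$ by at most $C\sum_j\e^{-2k_j}\lesssim1/n\le\epsilon_n^2$. The number of functions obtained is at most $2^{2H\tau}\e^{2CH\tau}$.
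\end{proof}

\subsection{Kullback--Leibler condition}
Let $\mathcal L(\theta)$ be the likelihood ratio of $\theta$ to $\theta_0$.

\begin{lemma}\label{lem:KL}
There is a constant $C_1$, not depending on $H$, such that $\int\mathcal L\,d\Pi\ge\e^{-C_1\tau}$ with probability at least $1-\e^{-\tau}$.
\end{lemma}

\begin{proof}
By \eqref{eq:approx} we have $N\le n$. Deleting the terms of $f_n$ with $|c_j|\le2n^{-2}$ changes it by $O(1/n)$, so we may assume that there are none. Put
\[
 A_j:=\{(u,z):|u-c_j|\le n^{-2},\ |z-z_j|\le n^{-L-2}\}.
\]
These sets lie in $\{|u|>n^{-2}\}$, and \eqref{eq:F} gives $\Lambda(A_j)\ge n^{-C}$. The points of the Poisson process in $\{|u|>n^{-2}\}$ can be generated as an i.i.d.\ sample of Poisson size, with mean size $\Lambda_0:=\Lambda(|u|>n^{-2})\lesssim\log n$. The probability that the size is $N$ and that the $j$th point falls in $A_j$ for every $j$ is
\[
 \frac{\e^{-\Lambda_0}}{N!}\prod_{j=1}^N\Lambda(A_j)\ge\e^{-C(N+1)\log n}.
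\]
The $A_j$ need not be disjoint for this. The other jumps are independent of these, and the sum of their absolute values has mean at most $2\alpha n^{-2}$. It is thus at most $4\alpha n^{-2}$ with probability at least $1/2$. When both events occur, $\|f-f_n\|_\infty\lesssim1/n$ by \eqref{eq:lip}. Hence, for a suitable constant $C$, the set
\[
 \mathcal B:=\{\|f-f_0\|_n\le C\epsilon_n,\ \sigma_0\le\sigma\le\sigma_0(1+1/n)\}
\]
has $\Pi(\mathcal B)\ge\e^{-C\tau}$. For $\theta\in\mathcal B$,
\begin{align*}
 \log\mathcal L(\theta)&=-n\log\frac\sigma{\sigma_0}+\frac n2\|W\|_n^2\Big(\frac1{\sigma_0^2}-\frac1{\sigma^2}\Big)-\frac{n\|f-f_0\|_n^2}{2\sigma^2}+\frac{n\langle W,f-f_0\rangle_n}{\sigma^2}\\
 &\ge-C'\tau+n\sigma^{-2}\langle W,f-f_0\rangle_n.
\end{align*}
The average of the last term under $\Pi(\cdot\mid\mathcal B)$ is a centered Gaussian variable with variance $O(\tau)$. It is at least $-C''\tau$ with probability at least $1-\e^{-\tau}$. Jensen's inequality concludes the proof.
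\end{proof}

\subsection{Bounding the likelihood}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Choose $H$ by Lemma~\ref{lem:sieve} with $A=C_1+1$. Put $v_0:=\|W\|_n^2$ and $v_f:=\|Y-f\|_n^2$. Let $\Omega_n$ be the event on which
\[
 \int\mathcal L\,d\Pi\ge\e^{-C_1\tau},\qquad\Big|\frac{v_0}{\sigma_0^2}-1\Big|\le4\epsilon_n,\qquad
 \langle W,\tilde f-f_0\rangle_n\le C_2\epsilon_n\|\tilde f-f_0\|_n\quad\forall\tilde f\in\mathcal F_n.
\]
For $C_2$ large, $\Omega_n^c$ has probability at most $4\e^{-\tau}$. This follows from Lemma~\ref{lem:KL}, from the inequality $\Pr(|\chi_n^2-n|\ge2\sqrt{n\tau}+2\tau)\le2\e^{-\tau}$ of \citet[Lemma~1]{LM}, and from a Gaussian union bound over $\mathcal F_n$.

We work on $\Omega_n$ and let $Q\in\Qn$. By Lemma~\ref{lem:net} and the Cauchy--Schwarz inequality, $\langle W,f-f_0\rangle_n\le C_2\epsilon_n\|f-f_0\|_n+C\epsilon_n^2$. Therefore
\begin{equation}\label{eq:vf}
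 v_f\ge v_0+\tfrac12\|f-f_0\|_n^2-C\epsilon_n^2.
\end{equation}
With $\psi(t):=t-1-\log t\ge0$, we have the identity
\[
 -\frac2n\log\mathcal L(\theta)=\log\frac{v_f}{v_0}+\psi\Big(\frac{v_f}{\sigma^2}\Big)-\psi\Big(\frac{v_0}{\sigma_0^2}\Big),
\]
in which the last term is $O(\epsilon_n^2)$. Suppose that $\mathcal L(\theta)\ge\e^{-(C_1+1)\tau}$. Then
\[
 \log(v_f/v_0)+\psi(v_f/\sigma^2)\le C\epsilon_n^2.
\]
Since $\psi\ge0$, this and \eqref{eq:vf} give $\|f-f_0\|_n\lesssim\epsilon_n$ and $|\log(v_f/v_0)|\lesssim\epsilon_n^2$. It follows that $\psi(v_f/\sigma^2)\lesssim\epsilon_n^2$, and so $|\log(v_f/\sigma^2)|\lesssim\epsilon_n$. As $|\log(v_0/\sigma_0^2)|\lesssim\epsilon_n$, we obtain $\rho_n(\theta,\theta_0)\le M\epsilon_n$ for a constant $M$.

Consequently $\Pi(\rho_n>M\epsilon_n,\ Q\in\Qn\mid Y)\le\e^{-\tau}$ on $\Omega_n$. Moreover, by Fubini's theorem,
\[
 \E_{\theta_0}\big[\Pi(Q\notin\Qn\mid Y)\mathbf 1_{\Omega_n}\big]\le\e^{C_1\tau}\,\Pi(Q\notin\Qn)\le\e^{-\tau}.
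\]
Adding these two bounds to the probability of $\Omega_n^c$ gives the theorem.
\end{proof}

\section{Proofs of Theorems \ref{thm:up}, \ref{thm:design} and \ref{thm:stat}}

It remains to construct mixtures that satisfy \eqref{eq:approx}. \citet{NB} discretize the locations separately for each frequency of a lattice. We use a bounded number of locations, and let the covariates decide which frequencies to keep.

\subsection{Selection of frequencies}
We need two elementary facts about $G_n$. The first is the ridge regression identity
\begin{equation}\label{eq:ridge}
 \lambda f^*(\Sigma_\nu+\lambda)^{-1}f=\min_{a\in L^2(\nu)}\Big\{\Big\|f-\int a(\xi)e_\xi\,\nu(d\xi)\Big\|_n^2+\lambda\|a\|^2_{L^2(\nu)}\Big\},
\end{equation}
in which the minimum is attained at $a(\xi)=e_\xi^*(\Sigma_\nu+\lambda)^{-1}f$. The second is that, for every subspace $V\subset\mathbb C^n$,
\begin{equation}\label{eq:trace}
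 \lambda\tr\big[\Sigma_\nu(\Sigma_\nu+\lambda)^{-1}\big]\le\lambda\dim V+\int\dist(e_\xi,V)^2\,\nu(d\xi).
\end{equation}
To see this, bound the quadratic form of $\lambda\Sigma_\nu(\Sigma_\nu+\lambda)^{-1}$ by that of $\lambda$ on $V$, and by that of $\Sigma_\nu$ on $V^\perp$.

The next proposition turns $G_n$ into a sparse approximation. It is a Poisson version of the bound for C-optimal designs of \citet{DLM}, and the change of measure by a determinant is theirs. The bounds for independently sampled frequencies \citep{Bach,AKM} would cost an additional logarithm.

\begin{proposition}\label{pro:sparse}
Let $\nu(\R^d)\le L$ and $\nu(|\xi|>\Xi)\le\lambda$. For every $f$ there is a sum $\Phi=\sum_{j=1}^Nc_je_{\xi_j}$, possibly empty, with $c_j\in\mathbb C$, $|\xi_j|\le\Xi$ and
\[
 \|f-\Phi\|_n^2+\lambda N\le3G_n(f,\nu,\lambda),\qquad\sum_j|c_j|^2\le3L.
\]
\end{proposition}

\begin{proof}
Write $G:=G_n(f,\nu,\lambda)$. If $G=0$ the empty sum works, so assume $G>0$. Let $\Sigma':=\int_{|\xi|\le\Xi}e_\xi e_\xi^*\,d\nu$. Then $\Sigma'\preceq\Sigma_\nu\preceq\Sigma'+\lambda$ in the order of Hermitian matrices. Hence $\bar Z:=\Sigma'+\lambda$ satisfies $\frac12(\Sigma_\nu+\lambda)\preceq\bar Z\preceq\Sigma_\nu+\lambda$. Since $\Sigma'\bar Z^{-1}=1-\lambda\bar Z^{-1}$, we get
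\begin{equation}\label{eq:2G}
 \lambda f^*\bar Z^{-1}f+\lambda\tr(\Sigma'\bar Z^{-1})\le2G.
\end{equation}
By Carath\'eodory's theorem, $\Sigma'$ is a finite sum $\sum_l\nu_le_le_l^*$, where $e_l=e_{\zeta_l}$, $|\zeta_l|\le\Xi$, $\nu_l>0$ and $\sum_l\nu_l\le L$.

Put $t:=G/(\lambda L)$. Let the $N_l$ be independent Poisson variables with means $t\nu_l$, and set
\[
 Z:=\lambda+t^{-1}\sum_lN_le_le_l^*,\qquad N:=\sum_lN_l.
\]
For any fixed matrix $B$, $\det(Z+B)$ is affine in each $N_l$, because $e_le_l^*$ has rank one. By independence,
\begin{equation}\label{eq:det}
 \E\det(Z+B)=\det(\bar Z+B).
\end{equation}
Thus $\det Z/\det\bar Z$ is a probability density. Let $\widetilde\E$ be the corresponding expectation. Taking $B=ff^*$ in \eqref{eq:det} and using $\det(Z+ff^*)=(1+f^*Z^{-1}f)\det Z$, we find
\[
 \widetilde\E f^*Z^{-1}f=f^*\bar Z^{-1}f.
\]
The Poisson identity $\E[N_l\varphi(N_l)]=t\nu_l\,\E\varphi(N_l+1)$ and \eqref{eq:det} with $B=t^{-1}e_le_l^*$ give
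\[
 \widetilde\E N_l=t\nu_l+\nu_le_l^*\bar Z^{-1}e_l,\qquad\text{so that}\qquad\widetilde\E N\le tL+\tr(\Sigma'\bar Z^{-1}).
\]
By \eqref{eq:2G}, $\widetilde\E[\lambda f^*Z^{-1}f+\lambda N]\le3G$. Fix a realization for which this quantity is at most $3G$, and list each $\zeta_l$ exactly $N_l$ times as $\xi_1,\dots,\xi_N$. Applying \eqref{eq:ridge} to the measure $t^{-1}\sum_j\delta_{\xi_j}$, with $c_j:=a(\xi_j)/t$, we obtain
\[
 \|f-\Phi\|_n^2+\lambda t\sum_j|c_j|^2+\lambda N\le3G.
\]
Both claims follow, since $\lambda t=G/L$.
\end{proof}

\subsection{Approximation of functions}
Let $\nu_\beta(d\xi):=(1+|\xi|)^{-2\beta-d}\,d\xi$. For $h,\rho>0$ put
\[
 \omega_h(\rho):=\begin{cases}\rho^{2\beta}&\text{if $\beta$ is not an integer},\\ \rho^{2\beta}\big(1+|\log(\rho/h)|\big)&\text{if $\beta$ is an integer},\end{cases}
\]
and put $\omega_h(0):=0$. Given a finite nonempty set $E\subset I$, let $y_i$ be a point of $E$ nearest to $x_i$, and let $\varrho_i:=|x_i-y_i|$. Let $V_p$ be the space of vectors that agree, on each cell $\{i:y_i=y\}$, with a polynomial in $x_i$ of degree at most $p$. Then $\dim V_p\le\binom{p+d}d\#E$. For $p\ge0$ and real $t$, we have $|\e^{\ii t}-\sum_{l\le p}(\ii t)^l/l!|\le2\min(|t|^p,|t|^{p+1})$. Expanding $e_\xi$ around $y$ on the cell of $y$ thus gives
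\begin{equation}\label{eq:taylor}
 \dist(e_\xi,V_p)^2\le\frac4n\sum_{i=1}^n\min\big\{(\varrho_i|\xi|)^{2p},(\varrho_i|\xi|)^{2p+2}\big\}.
\end{equation}

\begin{proposition}\label{pro:G}
Let $\|f\|_{\Cb}\le L$. Uniformly in $E$ and in $\lambda,h>0$,
\[
 G_n(f,\nu_\beta,\lambda)\lesssim\lambda\,\#E+\frac1n\sum_{i=1}^n\omega_h(\varrho_i).
\]
\end{proposition}

\begin{proof}
The first term of $G_n$ satisfies the bound by \eqref{eq:ridge} and Proposition~\ref{pro:ext} in the appendix. For the second term we use \eqref{eq:trace} with $V=V_p$ and $p=\lfloor\beta\rfloor$. We integrate \eqref{eq:taylor} in polar coordinates, using $\nu_\beta(d\xi)\le|\xi|^{-2\beta-d}d\xi$ and the variable $t=\varrho_i|\xi|$. If $\beta$ is not an integer, then $p<\beta<p+1$, and the $i$th term contributes at most a constant times
\[
 \varrho_i^{2\beta}\int_0^\infty\min(t^{2p},t^{2p+2})\,t^{-2\beta-1}\,dt\lesssim\varrho_i^{2\beta}.
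\]
If $\beta$ is an integer, we apply \eqref{eq:taylor} to $V_\beta$ when $|\xi|\le1/h$, and to its subspace $V_{\beta-1}$ otherwise. The $i$th term then contributes at most a constant times
\[
 \varrho_i^{2\beta}\Big(\int_0^{\varrho_i/h}\min(1,t^2)\frac{dt}t+\int_{\varrho_i/h}^\infty\min(t^{-2},1)\frac{dt}t\Big)\lesssim\omega_h(\varrho_i).\qedhere
\]
\end{proof}

We now pass from sums of exponentials to mixtures. By compactness there are finitely many $\mu_l\in[-2S,2S]^d$ such that the functions $g_l:=g(\cdot-\mu_l)$ have no common zero in a neighborhood of $I$. Multiplying $g_l/\sum_{l'}g_{l'}^2$ by a smooth cutoff, we obtain smooth real functions $w_l$, compactly supported in $(-2S,2S)^d$, with
\begin{equation}\label{eq:unity}
 \sum_lg_lw_l=1\quad\text{on }I.
\end{equation}
For $c\in\mathbb C$ and $c':=c\,\e^{\ii\xi\cdot\mu_l}$, we have
\begin{equation}\label{eq:two}
 g_l\re(ce_\xi)=\re(c')\,K_{(\xi,\mu_l,0)}+\im(c')\,K_{(\xi,\mu_l,\pi/2)}.
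\end{equation}

\begin{proposition}\label{pro:mix}
Let $\|f_0\|_{\Cb}\le L$ and let $n$ be large. For every finite nonempty $E\subset I$ and every $h>0$, there is a mixture $f_n=\sum_{j\le N}c_jK_{z_j}$ with $|c_j|\lesssim1$, $|\xi_j|\le n^{1/(2\beta)}$ and
\begin{equation}\label{eq:master}
 \|f_n-f_0\|_n^2+\frac{N\log n}n\lesssim\frac{\#E\,\log n}n+\frac1n\sum_{i=1}^n\omega_h(\varrho_i).
\end{equation}
The constants do not depend on $E$ or $h$.
\end{proposition}

\begin{proof}
Take $\lambda=\log n/n$ and $\Xi=n^{1/(2\beta)}$, so that $\nu_\beta(|\xi|>\Xi)\le C/n\le\lambda$. Since $\|w_lf_0\|_{\Cb}\lesssim1$, Propositions~\ref{pro:sparse} and~\ref{pro:G} apply to each $w_lf_0$ and give a sum $\Phi_l$. By \eqref{eq:two}, $f_n:=\sum_lg_l\re\Phi_l$ is a mixture with two kernels for each exponential. By \eqref{eq:unity}, $f_0-f_n=\sum_lg_l\re(w_lf_0-\Phi_l)$ on $I$, and \eqref{eq:master} follows.
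\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $E$ be the set of centers of the covering balls, projected onto the convex set $I$, and let $h=h_n$. Then $\varrho_i\le h$, so $\omega_h(\varrho_i)\lesssim h^{2\beta}$. Also $\#E\,\log n/n\le Lh^{2\beta}$. Thus the right side of \eqref{eq:master} is $O(\epsilon_n^2)$, and Theorem~\ref{thm:gen} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:design}]
Take $h=1$. By distinguishing whether or not $\rho^{2\beta}\ge1/n$, we see that $\omega_1(\rho)\lesssim(\rho^{2\beta}+1/n)\log n$ for $\rho\le\diam I$. Since $\#E\ge1$, the right side of \eqref{eq:master} is at most a constant times
\[
 \frac{\log n}n\Big(\#E+\sum_i\varrho_i^{2\beta}\Big).
\]
By Proposition~\ref{pro:minimax} with $v=1$, this is $O(\Rn(\beta,1)\log n)$ for a suitable $E$. If $\beta$ is not an integer, Proposition~\ref{pro:minimax} with $v=\log n$ shows directly that the right side of \eqref{eq:master} can be made $O(\Rn(\beta,\log n))$. The same proposition shows that both sequences $\epsilon_n^2$ are bounded by a negative power of $n$. Hence Theorem~\ref{thm:gen} applies, with a smaller $\gamma$ if necessary.
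\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Approximating mixtures can be added, so it is enough to obtain \eqref{eq:approx} for a single summand $f$. On $I$ we have Fourier expansions $w_l=\sum_{k\in\mathbb Z^d}w_{lk}\,e_{\pi k/(2S)}$, whose coefficients decay faster than any power of $|k|$. We approximate $f$ once for each $k$, more coarsely as $|k|$ grows. Put
\[
 \lambda:=\log n/n,\qquad\lambda_k:=\lambda(1+|k|)^{(d+1)/(1-q)},\qquad\Xi:=(Ln)^L.
\]
By Markov's inequality, the measure $\nu$ attached to $\lambda_k$ satisfies $\nu(|\xi|>\Xi)\le1/n\le\lambda_k$. Proposition~\ref{pro:sparse} gives a sum $\Phi_k$ of $N_k$ exponentials, with coefficients of modulus at most $\sqrt{3L}$, such that
\[
 \|f-\Phi_k\|_n^2\le3L\lambda_k^q,\qquad N_k\le3L\lambda_k^{q-1}=3L\lambda^{q-1}(1+|k|)^{-d-1}.
\]
Thus $\lambda\sum_kN_k\lesssim\lambda^q$, and for $n$ large $N_k=0$ whenever $|k|\ge n$. By \eqref{eq:two},
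\[
 f_n:=\sum_lg_l\re\sum_kw_{lk}\,e_{\pi k/(2S)}\Phi_k
\]
is a mixture of $O(\lambda^{q-1})$ kernels, with bounded weights and with frequencies of norm at most $\Xi+\pi n/(2S)$. By \eqref{eq:unity},
\[
 \|f-f_n\|_n\lesssim\sum_{l,k}|w_{lk}|\,\|f-\Phi_k\|_n\lesssim\sum_{l,k}|w_{lk}|\,\lambda_k^{q/2}\lesssim\lambda^{q/2}.
\]
Theorem~\ref{thm:gen} therefore applies with $\epsilon_n^2=\lambda^q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We check the hypothesis of Theorem~\ref{thm:stat}. For $\lambda>1$ we take $\nu=0$, for which $G_n=\|f\|_n^2\lesssim1$. Now let $\lambda\le1$.

In the first case, apply Proposition~\ref{pro:G} in dimension $d_k$ to the function $\psi_k$ and the covariates $U_kx_i$, with $h=\lambda^{1/(2\beta_k+d_k)}$ and $E$ an $h$-net of $O(h^{-d_k})$ points of the cube. The resulting bound is $O(h^{2\beta_k})=O(\lambda^q)$. The image of $\nu_{\beta_k}$ under $\xi\mapsto U_k^\top\xi$ has a finite moment of positive order, and it yields the same matrix $\Sigma_\nu$ at the covariates $x_i$.

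In the second case, put $h:=\lambda^{1/(2r+2d_*)}$ and $\nu:=h^{d_*}(1+|\xi|)^{-r}|\mathfrak m|$. Taking $a=d\mathfrak m/d\nu$ in \eqref{eq:ridge} bounds the first term of $G_n$ by $C\lambda h^{-d_*}$. Let $E$ come from the covering at scale $h$, and let $p=\lfloor r\rfloor$. By \eqref{eq:taylor} and $\|e_\xi\|_n=1$, we have $\dist(e_\xi,V_p)^2\le4(h|\xi|)^{2r}$. Then \eqref{eq:trace} gives $G_n\lesssim\lambda h^{-d_*}+h^{2r+d_*}=2\lambda^q$.
\end{proof}

\section{Proof of Theorem \ref{thm:low}}

By Theorem~\ref{thm:gen}, a posterior draw has $O(h_n^{-d_*})$ jumps larger than $1/n$. We construct a function that no mixture of this size approximates better than $h_n^\beta$ in order, however its weights, locations and frequencies are chosen. Throughout the section $s:=s_n$.

\subsection{A rank bound}
The following lemma uses the classical fact, which goes back to Prony and Kronecker, that a sum of $R$ exponentials has Toeplitz matrices of rank at most $R$.

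\begin{lemma}\label{lem:rank}
Let $\Psi=\sum_kb_ke_{2\pi k/s}$, where $k$ ranges over $\mathbb Z^d\cap(-m/2,m/2)^d$. Let $R$ be a positive integer, and suppose that at least $2R$ of the $b_k$ have modulus at least $b$. Then every mixture $f$ of at most $R/2$ kernels satisfies $\|f-g\Psi\|_n^2\gtrsim Rb^2$.
\end{lemma}

\begin{proof}
To a function $\varphi$ on $I$ we attach the matrix
\[
 T[\varphi]:=\Big(m^{-d}\varphi\big(s(a-a')/m\big)\Big)_{a,a'\in\{0,\dots,m-1\}^d}.
\]
Each grid point occurs at most $m^d$ times in it. Hence its Frobenius norm satisfies
\[
 \|T[\varphi]\|_{\mathrm F}^2\le m^{-d}n\|\varphi\|_n^2\le4^d\|\varphi\|_n^2.
\]
If $\varphi(x)=\e^{\zeta\cdot x}$ with $\zeta\in\mathbb C^d$, then $T[\varphi]$ has rank one. Since $g$ is Gaussian,
\[
 K_z(x)/g(x)=\e^{-|\mu|^2/2}\,\e^{\mu\cdot x}\cos\big(\xi\cdot(x-\mu)+\phi\big)
\]
is a linear combination of two such exponentials. So $T[f/g]$ has rank at most $R$.

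The vectors $k$ are distinct modulo $m$. The matrices $T[e_{2\pi k/s}]$ are therefore orthogonal projections onto mutually orthogonal lines, and the nonzero singular values of $T[\Psi]$ are the nonzero $|b_k|$. By the theorem of \citet{EY}, the squared Frobenius distance from $T[\Psi]$ to the matrices of rank at most $R$ is the sum of its squared singular values, the $R$ largest excepted. This sum is at least $Rb^2$. Thus $\|f/g-\Psi\|_n^2\ge4^{-d}Rb^2$, and the lemma follows because $g$ is bounded below on $I$.
\end{proof}

\subsection{Construction of the regression function}

\begin{proof}[Proof of Theorem \ref{thm:low}]
The cube $[-s,s]^d$ is covered by $O((1+s/h_n)^d)=O(h_n^{-d_*})$ balls of radius $h_n$. By the proof of Theorem~\ref{thm:up}, Theorem~\ref{thm:gen} applies with $\epsilon_n=h_n^\beta$, and with one constant $H$ for all $f_0$ in the unit ball of $\Cb$. Hence, outside a set of expected posterior mass at most $6\e^{-n\epsilon_n^2}$, the function $f$ is within $O(\epsilon_n^2)$ in supremum norm of a mixture of at most
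\[
 N_n:=Hn\epsilon_n^2/\log n=Hh_n^{-d_*}
\]
kernels. It is thus enough to find $f_0$ in the unit ball whose $\|\cdot\|_n$-distance to all such mixtures is $\gtrsim\epsilon_n$.

Let $\mathsf R_j$ be the Rudin--Shapiro polynomial of degree $2^j-1$. All its coefficients are $\pm1$, and $|\mathsf R_j|\le2^{(j+1)/2}$ on the unit circle \citep{Rudin}. For $j\ge0$ and $x=(x^{(1)},\dots,x^{(d)})$, put
\[
 \ell_j:=s2^{-j},\qquad\Psi_j(x):=\ell_j^\beta\,2^{-jd/2}\re\prod_{l=1}^d\zeta_l^{2^j}\mathsf R_j(\zeta_l),\qquad\zeta_l:=\e^{2\pi\ii x^{(l)}/s}.
\]
The frequencies of $\Psi_j$ are the $2\pi k/s$ with $k\in\pm\{2^j,\dots,2^{j+1}-1\}^d$. There are $2\cdot2^{jd}$ of them, and each coefficient has modulus $\frac12\ell_j^\beta2^{-jd/2}$. Moreover $|\Psi_j|\le2^{d/2}\ell_j^\beta$ on $\R^d$. Bernstein's inequality for trigonometric polynomials then gives $|D^k\Psi_j|\lesssim\ell_j^{\beta-|k|}$ for $|k|\le\lceil\beta\rceil$. Since $\ell_j\le S$, it follows that $\|\Psi_j\|_{\Cb}\lesssim1$, uniformly in $j$ and $n$.

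Let $j_n$ be the least integer $j\ge0$ with $2^{jd}\ge2N_n$. Then $2^{j_n}\asymp h_n^{-d_*/d}=o(m)$ and $\ell_{j_n}\asymp h_n$. Take $f_0:=c\,g\Psi_{j_n}$, where the constant $c>0$ is so small that $\|f_0\|_{\Cb}\le1$. By Lemma~\ref{lem:rank} with $R=2^{j_nd}$, the squared distance from $f_0$ to any mixture of at most $N_n$ kernels is $\gtrsim\ell_{j_n}^{2\beta}\asymp\epsilon_n^2$. This proves the first assertion.

Now let $d_*=d$, so that $s=S$, and suppose that $\beta$ is not an integer. The function $\Psi:=\sum_{j\ge0}\Psi_j$ does not depend on $n$. It belongs to $\Cb$, because for $|k|=p:=\lfloor\beta\rfloor$,
\[
 |D^k\Psi(x)-D^k\Psi(x')|\lesssim\sum_j\ell_j^{\beta-p}\min\big(1,|x-x'|/\ell_j\big)\lesssim|x-x'|^{\beta-p}.
\]
Take $f_0:=c\,g\Psi$ with $c$ small. The terms with $2^{j+2}>m$ have total supremum norm $O(m^{-\beta})=o(\epsilon_n)$. The other terms have disjoint sets of frequencies and include $\Psi_{j_n}$. Lemma~\ref{lem:rank} applies to their sum, and gives the same lower bound as before.
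\end{proof}

\appendix

\section{Auxiliary results}

We prove here two tools that do not involve the prior. They adapt known techniques, and we claim no novelty for them. The first is an extension in the manner of \citet{Whitney}. That only $O(\#E)$ pairs of neighbors occur over all scales is the principle behind the well-separated pair decomposition of \citet{CK}, which \citet{FK} applied to extension problems.

\begin{proposition}\label{pro:ext}
Let $\|f\|_{\Cb}\le L$ and let $E\subset I$ be finite and nonempty. There is $a\in L^2(\nu_\beta)$ such that, with constants not depending on $E$,
\[
 \|a\|_{L^2(\nu_\beta)}^2\lesssim\#E,\qquad\Big|f(x)-\int a(\xi)e_\xi(x)\,\nu_\beta(d\xi)\Big|\lesssim\dist(x,E)^\beta\quad\forall x\in I.
\]
\end{proposition}

\begin{proof}
In this proof $\ell_j:=4^{1-j}\diam I$. Put $E_{-1}:=\emptyset$. For $j\ge0$, let $E_j\supset E_{j-1}$ be a maximal subset of $E$ whose points are at mutual distances at least $\ell_j$. Then $E_0$ is a single point, and every point of $E$ is within $\ell_j$ of $E_j$. Fix an order on $E$, and a smooth function $\chi:\R^d\to[0,1]$ that equals $1$ on $B(0,2)$ and vanishes outside $B(0,3)$. For $y\in E_j$ put
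\[
 \varphi_{j,y}(x):=\chi\Big(\frac{x-y}{\ell_j}\Big)\prod_{y'\in E_j,\ y'<y}\Big(1-\chi\Big(\frac{x-y'}{\ell_j}\Big)\Big).
\]
The balls $B(y,3\ell_j)$, $y\in E_j$, have bounded overlap, so $|D^k\varphi_{j,y}|\lesssim\ell_j^{-|k|}$ for each fixed $k$. The sum $\chi_j:=\sum_y\varphi_{j,y}$ equals $1-\prod_{y\in E_j}(1-\chi((\cdot-y)/\ell_j))$. Hence $\chi_j(x)=1$ whenever $\dist(x,E)\le\ell_j$. In particular, $\chi_{j-1}=1$ on the support of each $\varphi_{j,y}$ for $j\ge1$.

Let $P_y$ be the Taylor polynomial of $f$ at $y$ of degree $\lceil\beta\rceil-1$. Put $U_j:=\sum_{y\in E_j}\varphi_{j,y}P_y$ and $B_0:=U_0$, and for $j\ge1$ put
\begin{equation}\label{eq:Bj}
 B_j:=U_j-\chi_jU_{j-1}=\sum_{y\in E_j}\sum_{y'\in E_{j-1}}\varphi_{j,y}\,\varphi_{j-1,y'}\,(P_y-P_{y'}).
\end{equation}
A nonzero term requires $0<|y-y'|\le15\ell_j$. The points of $E_{j-2}$ are at least $16\ell_j$ apart, so one of $y,y'$ lies in $E_j\setminus E_{j-2}$. Each point of $E_j$ has a bounded number of neighbors in $E_j$ within distance $15\ell_j$. The number $n_j$ of nonzero terms is therefore $O(\#(E_j\setminus E_{j-2}))$. With $n_0:=1$, we get $\sum_jn_j\lesssim\#E$.

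For such a pair $y,y'$, Taylor's formula gives $|D^k(P_y-P_{y'})(y)|\lesssim\ell_j^{\beta-|k|}$ for $|k|<\beta$, and the higher derivatives vanish. The same bounds then hold on $B(y,3\ell_j)$. It follows that, for each fixed $k$,
\begin{equation}\label{eq:Bbound}
 |D^kB_j|\lesssim\ell_j^{\beta-|k|},\qquad\operatorname{vol}(\operatorname{supp}B_j)\lesssim n_j\ell_j^d.
\end{equation}

Let $u:=\sum_jB_j$, which is a finite sum. Let $x\in I$, and let $J\ge0$ satisfy $\dist(x,E)\le\ell_J$. By \eqref{eq:Bj}, $\sum_{j\le J}B_j(x)=U_J(x)$. This is a convex combination of values $P_y(x)$ with $|x-y|\le3\ell_J$, so it is within $O(\ell_J^\beta)$ of $f(x)$. By \eqref{eq:Bbound}, the remaining terms add up to $O(\ell_J^\beta)$. Taking $J$ as large as possible, or letting $J\to\infty$ if $x\in E$, we obtain $|u(x)-f(x)|\lesssim\dist(x,E)^\beta$.

Finally, fix an integer $\kappa>\beta+d/2$. By \eqref{eq:Bbound} and Plancherel's theorem,
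\[
 \int|\widehat B_j(\xi)|^2(1+\ell_j|\xi|)^{2\kappa}\,d\xi\lesssim n_j\ell_j^{2\beta+d}.
\]
Summing geometric series gives $\sum_{j\ge0}\ell_j^{2\beta+d}(1+\ell_j|\xi|)^{-2\kappa}\lesssim(1+|\xi|)^{-2\beta-d}$. By the Cauchy--Schwarz inequality in $j$,
\[
 \int|\widehat u|^2(1+|\xi|)^{2\beta+d}\,d\xi\lesssim\sum_j\ell_j^{-2\beta-d}\int|\widehat B_j|^2(1+\ell_j|\xi|)^{2\kappa}\,d\xi\lesssim\#E.
\]
By Fourier inversion, $a(\xi):=(2\pi)^{-d}(1+|\xi|)^{2\beta+d}\,\widehat u(\xi)$ has the required properties.
\end{proof}

The radii in the next proof are the empirical form of the local bandwidths of \citet{Gaiffas} and \citet{SHZ}. The greedy selection, and the comparison of its cost with the sum of the radii, come from the facility location literature \citep{MP,BCIS}.

\begin{proposition}\label{pro:minimax}
Uniformly in the covariates and in $v\in[1,n]$,
\[
 \Rn(\beta,v)\asymp\frac1n\inf_E\Big\{v\,\#E+\sum_{i=1}^n\dist(x_i,E)^{2\beta}\Big\}\lesssim(v/n)^{2\beta/(2\beta+d)},
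\]
where $E$ ranges over the finite nonempty subsets of $I$.
\end{proposition}

\begin{proof}
The last inequality follows by taking for $E$ a grid of mesh of order $(v/n)^{1/(2\beta+d)}$. For any $E$, the projection of $Y$ on $V_{\lceil\beta\rceil-1}$ has squared bias $O(n^{-1}\sum_i\dist(x_i,E)^{2\beta})$ and variance $O(v\,\#E/n)$. This gives the upper bound on $\Rn$.

For the lower bound, put $\mathsf n(x,t):=\#\{i:x_i\in B(x,t)\}$ and
\[
 r(x):=\min\{t>0:t^{2\beta}\mathsf n(x,t)\ge v\},\qquad r_i:=r(x_i).
\]
The function $r$ is positive and $1$-Lipschitz, and it is at most $\max(1,\diam I)$ on $I$. We compare both sides of the claim with $\sum_ir_i^{2\beta}$.

\emph{Construction of $E$.} Examine the covariates in nondecreasing order of $r_i$. Add $x_i$ to $E$ unless a point already in $E$ lies within $2r_i$ of it. Then $\dist(x_i,E)\le2r_i$ for all $i$, and the balls $B(y,r(y))$, $y\in E$, are disjoint. We claim that $r_i\ge r(y)/2$ whenever $y\in E$ and $x_i\in B(y,r(y))$. Otherwise $x_i$ was examined before $y$, and some point selected before $y$ lies within $2r_i<r(y)$ of $x_i$. That point is within $2r(y)$ of $y$, which contradicts the selection of $y$. Hence
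\[
 v\le r(y)^{2\beta}\mathsf n(y,r(y))\le4^\beta\sum_{i:\,x_i\in B(y,r(y))}r_i^{2\beta}.
\]
Summing over $y\in E$, we obtain $v\,\#E+\sum_i\dist(x_i,E)^{2\beta}\le2\cdot4^\beta\sum_ir_i^{2\beta}$.

\emph{Lower bound on the risk.} Let $D$ be a maximal set of covariates for which the balls $B(y,r(y)/20)$ are disjoint. For each $i$ there is $y\in D$ with $|x_i-y|\le(r_i+r(y))/20$. The Lipschitz property then gives $|x_i-y|\le r(y)/8$ and $r_i\le2r(y)$. Therefore
\begin{equation}\label{eq:sumr}
 \sum_ir_i^{2\beta}\lesssim\sum_{y\in D}r(y)^{2\beta}\mathsf n(y,r(y)/8).
\end{equation}
If two of the balls $B(y,r(y)/4)$, $y\in D$, meet, their radii are within a factor $2$ of each other. By comparing volumes, each of these balls meets a bounded number of the others. So $D$ splits into a bounded number of classes, in each of which the balls are disjoint. For one class $D'$, \eqref{eq:sumr} remains true with $D'$ in place of $D$ and a larger constant.

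Let $\psi:\R^d\to[0,1]$ be smooth, equal to $1$ on $B(0,1/8)$ and supported in $B(0,1/4)$. For $y\in D'$ put $\psi_y:=c\,r(y)^\beta\psi((\cdot-y)/r(y))$. The supports are disjoint and the radii are bounded. Hence, for a small constant $c>0$, all the functions $\sum_{y\in D'}\pm\psi_y$ lie in the unit ball of $\Cb$. By the definition of $r$, we also have
\[
 n\|\psi_y\|_n^2\le c^2r(y)^{2\beta}\mathsf n(y,r(y)/4)\le c^216^\beta v\le v.
\]
Draw the signs independently and uniformly. Since the $\psi_y$ are orthogonal, the estimation problem splits into independent problems indexed by $y$. In each of them one estimates a normal mean equal to $\pm\|\psi_y\|_n$, with variance $v/n\ge\|\psi_y\|_n^2$. Any estimator gets the sign wrong with probability at least $\Pr(\mathcal N(0,1)>1)$. The Bayes risk is thus at least a constant times
\[
 \sum_{y\in D'}\|\psi_y\|_n^2\ge\frac{c^2}n\sum_{y\in D'}r(y)^{2\beta}\mathsf n(y,r(y)/8)\gtrsim\frac1n\sum_ir_i^{2\beta}.
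\]
The minimax risk is at least the Bayes risk, which ends the proof.
\end{proof}

\end{document}
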